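# Nearly Optimal Memory–Regret Trade-Off of Compressed Least Squares at Fixed Sparsity Using Sampling Data

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how much accuracy must be lost when the state of a recursive estimator is compressed. The model is an $m$-dimensional continuous-time stochastic regression, sampled $n$ times, with a bounded $p$-sparse parameter, bounded $s$-sparse normalized regressors, and a discretization error of bounded energy. The regressors may be arbitrarily collinear. They may also be generated by feedback from the outputs of the estimator, whose random bits remain private. For fixed $s$ and $p$, and any memory budget of $b$ bits above a polylogarithmic minimum, an adaptively compressed least squares (LS) algorithm attains the prediction regret $1+\min\{m/b,\sqrt{r/b}\}$ up to polylogarithmic factors, where $r$ is the energy of the regressors. No excitation condition is needed. For $1\le r\le n^{2/3}$, no $b$-bit algorithm has a smaller worst-case order. Excitation of the same order on the true support, in each of $p$ time windows, suffices to capture that support, after which compression leaves no error floor. The hidden factors grow exponentially with $p^2$.

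**Keywords** Compressed excitation condition, feedback, least squares, memory constraint, regret, sampling data, sparse identification.

## 1 Introduction

The LS algorithm remains reliable when its regressors are generated by feedback. It is consistent under weak excitation [1], and its accumulated prediction error obeys a logarithmic law [2]. It has also been analyzed for continuous-time models observed through samples [3]. However, it stores an $m\times m$ matrix. Sparse estimators for general regressors, such as those in [4, 5], improve the statistical performance but do not aim at storage smaller than $m$.

Compressed algorithms [6, 7] run the recursion in a low-dimensional space instead. Xie, Zhang, Wang and Gan [8] brought this approach to sampled continuous-time models in which both the parameter and the regressors are sparse. They use a fixed sensing matrix and require neither independence nor stationarity. Their error bound contains a term, determined by the restricted isometry constant, that does not decrease with time. Under substantial compression this term cannot be small (Remark 4.7). This leaves a basic question open. With general sparse regressors, what accuracy can a compressed recursion achieve, and how much excitation does it need?

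The closest earlier result is due to Steinhardt and Duchi [9]. They proved a memory lower bound for sparse regression and gave a sketching algorithm for independent samples with identity covariance. Their algorithm allows dense regressors and depends polynomially on the sparsity, but its analysis does not cover collinearity or feedback. The sketch of Tai et al. [10] approximates the weights of a regularized classifier when the data are not adversarially ordered. For prediction with $N$ general experts and $b$ bits, Peng and Rubinstein [11] obtained regret of order $\sqrt{Nn/b}$ against an oblivious adversary. They also showed that sublinear regret against an adaptive adversary needs about $\sqrt N$ bits. Treating supports as experts therefore leaves a polynomial dependence on $m$.

We answer the question, up to logarithmic factors, for fixed sparsity levels $s$ and $p$. Under the boundedness, sampling and feedback conditions of Assumptions 3.1–3.3, the contributions are the following.

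1) We construct an LS algorithm that learns its sensing matrix from the data. For any $1\le d\le n$, it stores $\Gamma d$ numbers, where $\Gamma=(2sp\log(n/\varepsilon))^{O(p^2)}$ does not depend on $m$. With probability at least $1-\varepsilon$, its regret at every step $k$ is at most
$$\Gamma\big(1+\min\{m/d,\sqrt{r_k/d}\}\big),$$
where $r_k$ is the regressor energy up to that step. No eigenvalue, independence or stationarity condition is imposed.

2) We give a compressed excitation condition that involves only the true support, in $p$ time windows. Under this condition, the algorithm captures the support. If the remaining data distinguish the parameter from its $p$-sparse competitors, the final estimation error has a bound that depends on neither $m$ nor $d$.

3) We show that the orders of both the regret and the excitation level are necessary for every algorithm with the same memory, already when $s=p=1$, provided the energy $r$ satisfies $1\le r\le n^{2/3}$. This part is a Gaussian version of the hide-and-seek bound of Shamir [12]. The new fact is that collinearity and feedback never make sparse regressors harder than this orthogonal open-loop example, apart from the logarithmic factors.

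The main obstacle is cancellation. Several true coordinates may nearly cancel, in patterns that change with time, so that none of them is visibly correlated with the output. Lemma 4.1 shows that every time interval with enough unexplained signal nevertheless contains a point from which a small local LS problem, grown from a single coordinate, will detect it.

The construction borrows random separation [13], online leverage sampling [14], and the practice of retiring a randomized subroutine once its answer is revealed [15]. Branching over supports was used for noiseless sparse equations in [16]. Kelner et al. [17] enlarge a set of coordinates iteratively to capture approximate dependencies when the covariance is known.

Section 2 contains the preliminaries and the model, and Section 3 the algorithm and assumptions. The upper bounds are proved in Section 4 and the lower bound in Section 5. Section 6 concludes.

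## 2 Problem Formulation

### 2.1 Some Preliminaries

#### 2.1.1 Matrix Theory

We write $\|v\|$ for the Euclidean norm, $\|v\|_V^2=v^\top Vv$, and $v_A$ for the restriction of $v$ to an index set $A$. The unit vectors are $e_j$. For a scalar sequence $f$, let $|f|_J=(\sum_{k\in J}f_k^2)^{1/2}$.

Fix a horizon $n\ge2$ and put $H=\lfloor\log_2n\rfloor+1$, so that $\log(1+n)\le H$. Intervals are sets of consecutive integers in $[1,n]$. An interval is *dyadic* if it has the form $(i2^l,(i+1)2^l]$. Every interval is a disjoint union of at most $2H$ dyadic intervals.

For vectors $z_k$ indexed by an interval $J$, let $V_k=I+\sum_{i\in J,\,i\le k}z_iz_i^\top$ and $V=V_{\max J}$. The *leverage* of $z_k$ in this sequence is $h_k=z_k^\top V_k^{-1}z_k$.

**Lemma 2.1** *Let $z_k\in\mathbb R^{p'}$ and $\|z_k\|\le1$.*

(a) *$\sum_{k\in J}h_k\le\log\det V\le p'H$.*

(b) *If $P\subseteq J$ and $\sum_{k\in P}h_k\le1/2$, then for every $v$,*
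$$\sum_{k\in P}(v^\top z_k)^2\le\|v\|^2+\sum_{k\in J\setminus P}(v^\top z_k)^2.$$

(c) *$\|\sum_{k\in J}z_kf_k\|_{V^{-1}}\le|f|_J$ for every scalar sequence $f$.*

*Proof* Part (a) follows from $h_k=1-\det V_{k-1}/\det V_k\le\log(\det V_k/\det V_{k-1})$. For (b), sum the inequality $(v^\top z_k)^2\le h_k\|v\|_V^2$ over $P$ and rearrange. For (c), use $|\sum_kv^\top z_kf_k|\le\|v\|_V|f|_J$. ∎

#### 2.1.2 Stochastic Processes

**Lemma 2.2** (see [18, Theorem 1]) *Let $\{\mathcal G_k\}$ be a filtration. Suppose that $z_k\in\mathbb R^{p'}$ is $\mathcal G_k$-measurable with $\|z_k\|\le1$, and that $w_k$ is $\mathcal G_{k+1}$-measurable, standard normal and independent of $\mathcal G_k$. With probability at least $1-\eta$,*
$$\Big\|\sum_{i\le k}z_iw_i\Big\|^2_{V_k^{-1}}\le p'H+2\log(1/\eta)\quad\text{for all }k\le n.$$

The next lemma shows that independent repetition remains effective under feedback. Consider a randomized causal rule that reads $n$ data items and makes at most one *report*, chosen from a finite set. Some reports are designated *correct*. For a fixed input, let $\sigma_k$ be the probability of a correct report by step $k$. Thus $\sigma_k$ is a function of the first $k$ items.

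**Lemma 2.3** *Let $M$ independent copies of the rule read the same data, each item being a deterministic function of the reports made at earlier steps. For $\sigma\in(0,1]$, the probability that, for some $k$, we have $\sigma_k\ge\sigma$ but no correct report by step $k$ is at most $(1-\sigma)^M$.*

*Proof* A transcript lists the time and content of every report, and hence determines the data. It occurs exactly when each copy, run on those fixed data, behaves as listed. Its probability is therefore the product of the $M$ individual probabilities.

Construct a second process by giving the copies independent uniform numbers $\chi_1,\dots,\chi_M$ in $[0,1]$. At step $k$, allot to each possible report an unused subinterval of $[0,1]$. Its length is the probability that the rule makes this report at step $k$ on the data seen so far. Allot correct reports consecutively from the left and the others from the right. The total length never exceeds one. Copy $i$ makes a report when $\chi_i$ lies in the corresponding subinterval.

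Every transcript has the same probability in both processes. In the second process, the correct reports up to step $k$ fill $[0,\sigma_k)$. The event in the lemma thus requires $\chi_i\ge\sigma$ for every $i$. ∎

### 2.2 Continuous-Time Stochastic Regression Model

As in [8], consider
$$o_t=\int_0^t\theta^\top\varphi_u\,du+W_t,\qquad \theta,\varphi_t\in\mathbb R^m,\quad m\ge2,\tag{1}$$
where $\{W_t,\mathcal F_t\}$ is a standard Wiener process. The sampling instants $0=t_1<\dots<t_{n+1}$ are deterministic, and $\delta_k=t_{k+1}-t_k$. Set
$$x_k=\sqrt{\delta_k}\,\varphi_{t_k},\qquad y_k=(o_{t_{k+1}}-o_{t_k})/\sqrt{\delta_k}.$$
Then
$$y_k=\theta^\top x_k+w_k+\zeta_k,\qquad \zeta_k=\delta_k^{-1/2}\int_{t_k}^{t_{k+1}}\theta^\top(\varphi_t-\varphi_{t_k})\,dt,\tag{2}$$
where $w_k$ is standard normal and independent of $\mathcal F_{t_k}$.

At step $k$, an algorithm receives $x_k$, outputs a prediction $\widehat y_k$, and then receives $y_k$. Its regret and the regressor energy are
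$$R_k=\sum_{i\le k}(\theta^\top x_i-\widehat y_i)^2,\qquad r_k=\sum_{i\le k}\|x_i\|^2=\sum_{i\le k}\delta_i\|\varphi_{t_i}\|^2.$$
Since $r_k$ is a Riemann sum of $\int\|\varphi_t\|^2dt$, it measures physical energy rather than the number of samples.

A *$b$-bit algorithm* carries one of at most $2^b$ states from each step to the next. Its updates may be randomized and may depend on $k$. We write $S=\operatorname{supp}\theta$ and $\theta_{\min}=\min_{j\in S}|\theta_j|$.

## 3 Adaptively Compressed LS Algorithm Based on Sampling Data

The inputs are the sparsity levels $1\le s,p\le m$, a failure probability $\varepsilon\in(0,1/2]$, and an integer $1\le d\le n$ that controls the memory. Let $q$ be the largest power of $1/2$ not exceeding $1/(200sp^3H)$, and set
$$\beta=pH+2\log\frac{240pHn^2}{\varepsilon},\qquad \kappa=2\sqrt\beta+3,$$
$$M=\Big\lceil2q^{-p}\log\frac{8p}{\varepsilon}\Big\rceil,\qquad F=2\big(M(s+p)\big)^p.$$
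The analysis also uses
$$E=121\kappa^2(16pH)^{p+1},\qquad K_k=12(E+1)\big(1+\min\{m/d,\sqrt{r_k/d}\}\big).\tag{3}$$

The basic component is a *detector*, which looks for a coordinate of $S$ outside a given set $T$. All its random choices use fresh independent bits.

---

**Algorithm 1** Detector for a set $T$, started after step $\tau$

**Initialization:** Draw $Z\subseteq\{1,\dots,m\}$ with $(p+1)$-wise independent memberships of probability $q$. The *trace* of step $k$ is $C_k=(\operatorname{supp}x_k\cap Z)\setminus T$.

**for** each $k>\tau$ **do**

**Step 1** Estimation on $T$. *Mark* $k$ with probability $\min\{1,10ph_k\}$, where $h_k$ is the leverage of $x_{k,T}$ in $(x_{i,T})_{i>\tau}$. If $k$ is marked and $C_k\ne\emptyset$, report $C_k$ and stop. Otherwise put
$$G_k=I+\sum x_{i,T}x_{i,T}^\top,\qquad \vartheta_k=G_k^{-1}\sum x_{i,T}y_i,$$
with both sums over the steps $\tau<i\le k$ for which $C_i=\emptyset$.

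**Step 2** Seeding. Each dyadic interval $\mathcal I\ni k$ with $\min\mathcal I>\tau$ owns $2d$ slots, which are discarded when $\mathcal I$ ends. A slot holds at most one *probe*.

- If $k=\min\mathcal I$, each of the $d$ *uniform* slots starts a probe with seed $(k,j)$, where $j$ is uniform on $\{1,\dots,m\}$.
- If $x_k\ne0$, each of the $d$ *weighted* slots starts a new probe with probability $\|x_k\|^2/\sum_{i\in\mathcal I,\,i\le k}\|x_i\|^2$, discarding its old one. The seed is $(k,j)$, where $j$ is drawn with probability $x_{k,j}^2/\|x_k\|^2$.

**Step 3** Probing. A probe with seed $(k_0,j)$ starts with the set $U=\{j\}$, and its first *phase* starts at $k_0$. It is idle if $j\notin Z\setminus T$, and becomes idle as soon as $|U|>p$. The other probes do the following, in a fixed order.

- Compute the leverage $h$ of $x_{k,U}$ in the sequence $(x_{i,U})$ that begins with the current phase. Mark $k$ with probability $\min\{1,10ph\}$.
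- If $k$ is marked and $C_k\not\subseteq U$, replace $U$ by $U\cup C_k$ and make $k$ the first step of a new phase.
- Call a step $i$ of the current phase *accepted* if $\emptyset\ne C_i\subseteq U$, and *rejected* if $C_i\not\subseteq U$. With sums over the accepted steps, compute
$$V=I+\sum x_{i,U}x_{i,U}^\top,\qquad Q=\Big\|\sum x_{i,U}(y_i-\vartheta_k^\top x_{i,T})\Big\|_{V^{-1}}.$$
If $Q>\kappa$, the detector reports $U$ and stops.

---

The main algorithm uses the reports to grow a tree of candidate supports. Every node other than the root supplies one row of the sensing matrix.

---

**Algorithm 2** Adaptively compressed LS algorithm

**Initialization:** Create a root with $T=\emptyset$ and start $M$ detectors for it after step $0$. Let $D_1=0\in\mathbb R^{F\times m}$, and choose $n_1<n$.

**for** $k=1,\dots,n$ **do**

**Step 1** Compression: $\phi_k=D_kx_k$.

**Step 2** Estimation in the low-dimensional space:
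$$P_k=\Big(FI+\sum_{i<k}\phi_i\phi_i^\top\Big)^{-1},\qquad \xi_k=P_k\sum_{i<k}\phi_iy_i.$$
Output as $\widehat y_k$ the projection of $\xi_k^\top\phi_k$ onto $[-1,1]$.

**Step 3** Update of the sensing matrix: Pass $(x_k,y_k)$ to all running detectors. For each index $j$ in a report made at a node $T$, create a child $T\cup\{j\}$ and put $e_j^\top$ in the next unused row of the sensing matrix. This defines $D_{k+1}$. If the child has fewer than $p$ elements, start $M$ detectors for it after step $k$.

**Reconstruction:** Let $\widehat\theta$ minimize $\|z\|^2+\sum_{k>n_1}(y_k-z^\top x_k)^2$ over the vectors $z$ supported in a node created by step $n_1$.

---

Each node has at most $M(s+p)$ children and the depth is at most $p$, so there are at most $F$ nodes. We make the following assumptions.

**Assumption 3.1** The parameter is $p$-sparse with $\|\theta\|\le1$. Every $x_k$ is $s$-sparse with $\|x_k\|\le1$.

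**Assumption 3.2** The discretization errors satisfy $\sum_{k\le n}\zeta_k^2\le1/4$.

**Assumption 3.3** The random bits of the algorithm are independent of $\{\mathcal F_t\}$. The regressor $\varphi_t$ is a measurable function of $\mathcal F_t$-measurable variables and of the outputs released by time $t$. For Algorithm 2, these outputs may include all reports, sensing matrices, estimates and predictions.

The last assumption is used only for parameter estimation.

**Assumption 3.4** (Compressed excitation condition) We have $\theta\ne0$, and $[1,n_1]$ contains $p$ disjoint intervals $J$, possibly random and unknown, such that
$$\theta_{\min}^2\,\lambda_{\min}\Big(\sum_{k\in J}x_{k,S}x_{k,S}^\top\Big)>K_{n_1}+1.$$

**Remark 3.5** The sparsity model of [8] is the case $s=3p$. If $\varphi_t$ is $L$-Lipschitz, then $|\zeta_k|\le L\delta_k^{3/2}/2$, so Assumption 3.2 holds when $L^2\sum_k\delta_k^3\le1$. It also holds for regressors that are held between samples, and hence for discrete-time models. Faster sampling affects our bounds only through $\log n$. Assumption 3.3 permits a controller to use the current estimate.

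**Remark 3.6** (Memory) For a sufficiently large absolute constant $c$, put
$$\Gamma=\big(2sp\log(n/\varepsilon)\big)^{cp^2}.$$
A set $Z$ is specified by a random polynomial of degree at most $p$ over a binary field with at least $\max\{m,1/q\}$ elements. A probe stores $O(p^2)$ numbers. These include the sum of $x_{i,U}x_{i,T}^\top$ over its accepted steps, so that $Q$ can be evaluated with the current $\vartheta_k$. Altogether the algorithm stores $O(FMHp^2d+F^2)\le\Gamma d$ numbers. If $x_k$ is given by its nonzero entries, $\Gamma d$ also bounds the number of arithmetic operations per step.

Finite precision suffices. Round the entries of $x_k$ and $y_k$ toward zero to multiples of $1/(4sn)$. This changes each $\zeta_k$ by at most $1/(2n)$, so the rounded data satisfy $\sum\zeta_k^2\le1$, which is all that the proofs use. Passing back to the unrounded regressors changes a regret bound by at most a factor $2$ and an additive $1$. If $|y_k|>3+\sqrt{2\log(8n/\varepsilon)}$ ever occurs, stop and output zero from then on. This has probability at most $\varepsilon/4$, for which the proofs below leave room. Every stored number is an index, a counter, a hash coefficient, or an exact sum of products of rounded data. The state therefore has at most $\Gamma d\log_2m$ bits.

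## 4 Performance Results of Algorithm 2

We first study one detector on a fixed data sequence. Fix $T\subsetneq S$, put $S'=S\setminus T$, and define
$$g_k^A=\theta_A^\top x_{k,A},\qquad g_k=g_k^{S'}.$$
Thus $g$ is the part of the signal that $T$ omits, and $|g_k|\le1$. A report is *correct* if it meets $S'$.

An *ideal probe* has a seed $(k,j)$ with $j\in S'$, uses the traces $\operatorname{supp}x_i\cap S'$, and runs to the end of its dyadic interval $\mathcal I$ without reporting. It has at most $p$ phases. Call the seed *promising for $\mathcal I$* if, with probability at least $1/2$ over the marks, the accepted steps of some phase form a set $P$ with $|g|_P\ge5\kappa$.

We will use the following observation twice. If each step of a fixed set is marked independently with probability $\min\{1,10ph_k\}$, and $\sum h_k>1/2$, then
$$\mathbb P(\text{no step of the set is marked})\le e^{-5p}.\tag{4}$$

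**Lemma 4.1** *Under Assumption* 3.1*, let $J$ be an interval with $|g|_J^2\ge E$. Then there are a dyadic interval $\mathcal I\subseteq J$, a nonempty initial segment $\mathcal I^-$ of $\mathcal I$, and a nonempty set $B\subseteq S'$ such that all seeds in $\mathcal I^-\times B$ are promising for $\mathcal I$, and*
$$\sum_{k\in\mathcal I^-}\|x_{k,B}\|^2\ge1.\tag{5}$$

*Proof* Let $\alpha_u=11\kappa(2^u-1)$. Suppose that, for some $0\le u\le p$, we have an interval $J_u\subseteq J$ and a set $A_u\subseteq S'$ with
$$|A_u|\ge u,\qquad |g|_{J_u}^2\ge\frac{E}{(4pH)^u},\qquad |g^{A_u}|_{J_u}\le\alpha_u.\tag{6}$$
This holds for $u=0$ with $J_0=J$ and $A_0=\emptyset$. We show that $u<p$, and that either the lemma holds or (6) can be achieved for $u+1$. The lemma then follows.

Choose a dyadic interval $\mathcal I\subseteq J_u$ with $|g|^2_{\mathcal I}\ge|g|_{J_u}^2/(2H)$. Let $k^*$ be the first step at which the running sum of $g_k^2$ over $\mathcal I$ reaches half its total. Put
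$$\mathcal I^-=\{k\in\mathcal I:k\le k^*\},\qquad \mathcal I^+=\{k\in\mathcal I:k\ge k^*\}.$$
Each of these sets carries at least half of $|g|^2_{\mathcal I}$. Hence, by (3),
$$|g|_{\mathcal I^-}\ge11\kappa2^u\ge\alpha_u+1.$$
For $B=S'\setminus A_u$, this gives $|g^B|_{\mathcal I^-}\ge1$. In particular $B\ne\emptyset$, so $u<p$, and (5) follows from $\|\theta\|\le1$.

If all seeds in $\mathcal I^-\times B$ are promising, we are done. Otherwise, run an ideal probe from a seed that is not. With probability greater than $1/2$, none of its phases reaches the level $5\kappa$.

Given the start of a phase and its set $U$, the leverages used until that phase ends are deterministic. A marked step whose trace is not contained in $U$ starts a new phase. By (4), the probability that the rejected steps of some phase have total leverage above $1/2$ is at most $pe^{-5p}<1/2$. We may therefore fix a realization in which no phase reaches $5\kappa$ and the rejected steps of every phase have total leverage at most $1/2$.

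The phases cover $\mathcal I^+$. One of them, which we call $J_{u+1}$, thus satisfies $|g|^2_{J_{u+1}}\ge E/(4pH)^{u+1}$. Let $U$ be its set and put $A_{u+1}=A_u\cup U$. The seed coordinate lies in $U\setminus A_u$, so $|A_{u+1}|\ge u+1$.

Split $J_{u+1}$ into its rejected steps $P'$ and the remaining steps $P$. Since $g$ vanishes on steps with empty trace, $|g|_P<5\kappa$. Let $f=g^{U\setminus A_u}$. On $P$ we have $g=g^{A_{u+1}}=g^{A_u}+f$, and so $|f|_P\le5\kappa+\alpha_u$. Lemma 2.1(b) gives $|f|_{P'}\le1+|f|_P$. Therefore
$$|g^{A_{u+1}}|_{J_{u+1}}\le|g|_P+|g^{A_u}|_{P'}+|f|_{P'}\le2\alpha_u+10\kappa+1\le\alpha_{u+1}.$$
This is (6) for $u+1$. ∎

For the next lemma, imagine that the detector continues its computations after its report. Call it *quiet* if
$$\Big\|\sum z_iw_i\Big\|^2_{(I+\sum z_iz_i^\top)^{-1}}\le\beta\tag{7}$$
holds at all times for each of the following sequences:

- $z_i=x_{i,T}$ on the steps after $\tau$ with empty trace;
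- $z_i=x_{i,U}$ on the accepted steps of any phase of a probe that is not idle.

**Lemma 4.2** *Fix sequences $x,w,\zeta$ satisfying* (2) *and Assumptions* 3.1–3.2*. Suppose that the detector, conditionally on $S\subseteq Z$, is quiet with probability at least $0.9$. If $|g|^2_{(\tau,k]}\ge K_k$, then it makes a correct report by step $k$ with probability at least $q^p/2$.*

*Proof* The event $S\subseteq Z$ has probability at least $q^p$, and we condition on it throughout. Call step $i$ *spoiled* if $\operatorname{supp}x_i$ meets $Z\setminus S$. By $(p+1)$-wise independence, each step is spoiled with probability at most $sq$. The trace of an unspoiled step is its ideal trace.

*A successful seed exists.* Since $g_i^2\le1$, the interval $(\tau,k]$ contains
$$N\ge12+12\min\{m/d,\sqrt{r_k/d}\}-1$$
disjoint intervals on each of which the sum of $g_i^2$ is at least $E$. Apply Lemma 4.1 to each of them.

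For a resulting interval $\mathcal I$, put $r(\mathcal I)=\sum_{i\in\mathcal I}\|x_i\|^2$. A uniform slot receives a promising seed with probability at least $1/m$. The retention probabilities in Step 2 telescope, so the last seed of a weighted slot is $(i,j)$ with probability $x_{i,j}^2/r(\mathcal I)$. By (5), that seed is promising with probability at least $1/r(\mathcal I)$.

Generate all marks from independent uniform numbers. For a slot whose last seed has its coordinate in $S'$, run the ideal probe from that seed with the same uniform numbers. Call the slot *successful* if this probe reaches the level $5\kappa$ in some phase and makes at most $40p^3H$ marks. By Lemma 2.1(a), its expected number of marks is at most $10p^3H$. A promising seed thus gives success with probability at least $1/2-1/4$.

These events are independent across slots and independent of $Z$. Since $\sum_{\mathcal I}1/r(\mathcal I)\ge N^2/r_k$, the probability that no slot succeeds is at most
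$$\exp\Big\{-\frac d4\Big(\frac Nm+\frac{N^2}{r_k}\Big)\Big\}\le e^{-3}.$$

*The real probe follows the ideal one.* Select the first successful slot in a fixed order, and the first phase in which its ideal probe reaches $5\kappa$. This selection does not depend on $Z$. Outside an event of probability at most
$$sq\,(40p^3H+2+10p^2H)\le0.26,$$
the following three statements hold.

- No step marked by this ideal probe is spoiled. By induction on the steps, the real probe then has the same phases and sets.
- Spoiled steps carry at most half of the sum of $g_i^2$ over the ideally accepted steps of the selected phase. Here we use Markov's inequality.
- No step marked in Step 1 is spoiled. These marks are independent of $Z$, and their expected number is at most $10p^2H$.

In particular, the steps accepted by the real probe in the selected phase form a set $P^*$ with $|g|_{P^*}\ge5\kappa/\sqrt2>3\kappa$.

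By (4), outside a further event of probability at most $e^{-5}$, the steps with nonempty trace have total Step 1 leverage at most $1/2$ for as long as Step 1 has not reported. We also require the detector to be quiet. All the excluded events together have probability at most $e^{-3}+0.26+e^{-5}+0.1<1/2$.

*A correct report is made.* A report from Step 1 is a nonempty unspoiled trace, so it is correct. Consider a step $k'$ up to which Step 1 has not reported. On steps with empty trace, $y_i=\theta_T^\top x_{i,T}+w_i+\zeta_i$. By (7), Lemma 2.1(c) and $\|\theta\|\le1$,
$$\|\vartheta_{k'}-\theta_T\|_{G_{k'}}\le\sqrt\beta+2.$$
Lemma 2.1(b) then yields
$$\sum_{\tau<i\le k',\,C_i\ne\emptyset}\big((\vartheta_{k'}-\theta_T)^\top x_{i,T}\big)^2\le(\sqrt\beta+2)^2.\tag{8}$$

On every accepted step of any probe, we have $g_i=\theta_U^\top x_{i,U}$, because $S\subseteq Z$. Hence (7), (8) and Lemma 2.1(c) give
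$$\big|\,Q-\|(V-I)\theta_U\|_{V^{-1}}\big|\le\sqrt\beta+1+(\sqrt\beta+2)=\kappa.$$
A probe with $\theta_U=0$ therefore cannot report, so any report from a probe is correct.

Finally, suppose that no report precedes the test of the selected probe at the last step of its selected phase. In that test,
$$Q\ge\|\theta_U\|_V-1-\kappa\ge|g|_{P^*}-1-\kappa>\kappa.$$
A correct report is thus made by step $k$. ∎

We now return to the closed-loop system. Let $T_0=\emptyset$ be the root, and let $T_{l+1}$ be the first child of $T_l$ obtained by adding an index of $S$, with ties broken in a fixed order. Let $\tau_l$ be the step at which $T_l$ is created. We take $\tau_0=0$, and $\tau_l=\infty$ if there is no such node. The following theorem bounds the sensing error of the learned matrices $D_k$.

**Theorem 4.3** *Under Assumptions* 3.1–3.3*, with probability at least $1-\varepsilon/4$,*
$$|g^{S\setminus T_l}|^2_{(\tau_l,k]}\le K_k+1\quad\text{for all }l\text{ and }\tau_l<k\le\min\{\tau_{l+1},n\}.\tag{9}$$
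*On this event, there is $\xi\in\mathbb R^F$ with $\|\xi\|\le1$ such that*
$$\sum_{i\le k}(\theta^\top x_i-\xi^\top D_ix_i)^2\le p(K_k+1)\quad\text{for all }k\le n.\tag{10}$$

*Proof* Let $\mathcal G_k$ be generated by $\mathcal F_{t_k}$ and all random bits. By Assumption 3.3, $x_k$ is $\mathcal G_k$-measurable and $w_k$ is independent of $\mathcal G_k$.

Fix $l<p$. There is nothing to prove unless $T_l$ exists and differs from $S$. For the analysis, attach to this node an additional detector whose report is ignored. Its random bits are independent of the entire run of Algorithm 2.

Its seeds, marks and phases depend only on its bits and on the regressors seen so far. After padding with zeros, the sequences in (7) therefore satisfy Lemma 2.2 with $p'=p$. A nonempty phase is specified by a dyadic length, a slot number and a first step, so there are at most $1+2dHn\le3Hn^2$ sequences. Conditionally on $S\subseteq Z$, the additional detector thus fails to be quiet with probability at most $\varepsilon/(80p)$.

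By Markov's inequality, outside an event of probability $\varepsilon/(8p)$ the realized run satisfies the quietness hypothesis of Lemma 4.2. In the notation of Lemma 2.3, we then have, for every $k$,
$$|g^{S\setminus T_l}|^2_{(\tau_l,k]}\ge K_k\ \Longrightarrow\ \sigma_k\ge q^p/2.\tag{11}$$

Next, assign independent bits in advance to every possible position in the tree. For a given position, condition on all randomness except the bits of its $M$ detectors. Those bits are unused before the node is created. The conditioning therefore determines whether the position is occupied by $T_l$, and also its set and creation step. After the conditioning, the data are functions of the earlier reports of these $M$ detectors.

Lemma 2.3 now shows that, outside an event of probability
$$(1-q^p/2)^M\le\varepsilon/(8p),$$
the inequality $\sigma_k\ge q^p/2$ implies $\tau_{l+1}\le k$. By (11), the left side of (9) is then less than $K_k$ for $k<\tau_{l+1}$. One more step adds at most $1$, and $K_k$ is nondecreasing. A union bound over $l$ proves (9).

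To obtain (10), give $\xi$ the entry $\theta_j$ in the row supplied by each node $T_{l+1}=T_l\cup\{j\}$, and zero entries elsewhere. Then
$$\theta^\top x_i-\xi^\top D_ix_i=g_i^{S\setminus T_l}\quad\text{for }\tau_l<i\le\tau_{l+1}.\tag{12}$$
At most $p$ levels contribute to the sum. ∎

**Theorem 4.4** *Under Assumptions* 3.1–3.3*, with probability at least $1-\varepsilon$, Algorithm* 2 *satisfies, for all $k\le n$,*
$$R_k\le6p(K_k+1)+CFH\log(n/\varepsilon)\le\Gamma\Big(1+\min\Big\{\frac md,\sqrt{\frac{r_k}{d}}\Big\}\Big),$$
*where $C$ is an absolute constant.*

*Proof* Let $a_i=(1+\phi_i^\top P_i\phi_i)^{-1}$. Since $\|\phi_i\|^2\le F$, we have $a_i\ge1/2$. Moreover, $1-a_i$ is the leverage of $\phi_i/\sqrt F$, so $\sum_i(1-a_i)\le FH$. Completing the square at each step gives the standard LS identity
$$\sum_{i\le k}a_i(y_i-\xi_i^\top\phi_i)^2=\min_z\Big\{F\|z\|^2+\sum_{i\le k}(y_i-z^\top\phi_i)^2\Big\}.\tag{13}$$

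Let $f_i$ be the sensing error in (12), and put
$$u_i=\theta^\top x_i-\xi_i^\top\phi_i,\qquad v_i=w_i+\zeta_i,\qquad c_i=f_i-a_iu_i.$$
Although $\xi$ depends on the future, the right side of (12) shows that $f_i$ is $\mathcal G_i$-measurable. So is $c_i$. Taking $z=\xi$ in (13), with all sums over $i\le k$, we get
$$\sum a_iu_i^2\le F+\sum f_i^2+2\sum c_iv_i+\sum(1-a_i)v_i^2.\tag{14}$$

Apply Ville's inequality to the martingale $\exp\{\frac18\sum c_iw_i-\frac1{128}\sum c_i^2\}$. With probability at least $1-\varepsilon/4$, for all $k$,
$$2\sum c_iw_i\le\tfrac18\sum c_i^2+16\log(4/\varepsilon).$$
Also, $2\sum c_i\zeta_i\le\frac18\sum c_i^2+8$ and $c_i^2\le2f_i^2+2a_iu_i^2$. Finally, $\max_iw_i^2\le2\log(8n/\varepsilon)$ with probability at least $1-\varepsilon/4$. Substitution into (14) gives
$$\tfrac12\sum a_iu_i^2\le\tfrac32\sum f_i^2+O\big(FH\log(n/\varepsilon)\big).$$
Projection onto $[-1,1]$ does not increase the prediction error, so $R_k\le\sum u_i^2$. The result follows from $a_i\ge1/2$ and (10). ∎

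**Remark 4.5** Let $s$ and $p$ be fixed. With $d=1$, polylogarithmic memory already gives regret of order $\min\{m,\sqrt{r_n}\}$, up to logarithmic factors. For comparison, the usual regret bound for the uncompressed LS algorithm is of order $m\log n$, and that algorithm stores $m^2$ numbers. With $d$ of order $\min\{m,r_n\}$, the regret is polylogarithmic.

**Theorem 4.6** *Let Assumptions* 3.1–3.3 *hold, and put $\beta^*=16pH+16\log(2F/\varepsilon)+32$. Outside an event of probability $\varepsilon$, the following holds on every sample path that satisfies Assumption* 3.4*. The set $S$ is a node by step $n_1$, and*
$$\|\widehat\theta-\theta\|^2+\sum_{k>n_1}\big(x_k^\top(\widehat\theta-\theta)\big)^2\le\beta^*.\tag{15}$$
*Suppose in addition that $|S|=p$ and that, for some $\lambda>\beta^*/\theta_{\min}^2$,*
$$\sum_{k>n_1}\big(x_k^\top(z-\theta)\big)^2\ge\lambda\|z_S-\theta_S\|^2\quad\text{for all }p\text{-sparse }z.\tag{16}$$
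*Then $\operatorname{supp}\widehat\theta=S$ and $\|\widehat\theta-\theta\|^2\le\beta^*/\lambda$.*

*Proof* Work on the event (9). Let $J$ be an interval from Assumption 3.4, and let $T_l$ be the last node of the chain created before $J$. If $T_l\ne S$, then $|g^{S\setminus T_l}|_J^2>K_{n_1}+1$. By (9), this forces $\tau_{l+1}\le\max J$. The chain therefore reaches $S$ within the $p$ intervals.

The nodes created by step $n_1$ are $\mathcal G_{n_1+1}$-measurable. For each such node $T$, apply Lemma 2.2 to $(x_{k,T\cup S})_{k>n_1}$ with $\eta=\varepsilon/(2F)$. Write $\beta'=2pH+2\log(2F/\varepsilon)$ for the resulting bound.

Let $\Delta=\widehat\theta-\theta$ and $V=I+\sum_{k>n_1}x_kx_k^\top$. The vector $\Delta$ is supported on one of the sets $T\cup S$. Since $\theta$ is feasible in the reconstruction problem,
$$\|\Delta\|_V^2\le2\Delta^\top\Big(\sum_{k>n_1}x_k(w_k+\zeta_k)-\theta\Big)\le2\|\Delta\|_V\big(\sqrt{\beta'}+2\big).$$
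Hence $\|\Delta\|_V^2\le8\beta'+32=\beta^*$, which is (15).

Under (16), we obtain $\|\Delta_S\|^2\le\beta^*/\lambda<\theta_{\min}^2$. All $p$ entries of $\widehat\theta_S$ are therefore nonzero. Since $\widehat\theta$ is $p$-sparse, it has no other nonzero entries. ∎

**Remark 4.7** Neither Assumption 3.4 nor (16) requires every coordinate to be excited, and $\beta^*$ depends on neither $m$ nor $d$.

The bound in [8, Theorem 4.2] behaves differently. For a fixed $d\times m$ sensing matrix $D$ with restricted isometry constant $\gamma<2/3$, it contains a term that is at least $63\gamma^2\|\theta\|^2$ times the ratio of the compressed energy to the smallest eigenvalue of the compressed information matrix. That ratio is asymptotically at least $d$. Since $D^\top D$ has rank at most $d$, its Frobenius norm satisfies
$$m^2(1-\gamma)^2/d\le\|D^\top D\|_{\mathrm{Frob}}^2\le3m+m^2\gamma^2.$$
Thus $\gamma^2\ge1/(18d)$ whenever $m\ge54d$. The term then eventually exceeds $3\|\theta\|^2$, which is more than the squared error of the zero estimate.

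## 5 A Worst-Case Example

The following example shows that the orders in Section 4 cannot be improved. Its regressors scan the coordinates periodically, and the proof adapts the hide-and-seek argument of [12] to Gaussian noise.

**Theorem 5.1** *Let $b\ge1$ be an integer, $\rho=\min\{m/b,\sqrt{r/b}\}\ge100$, and $n\ge r^{3/2}$. There is a deterministic Lipschitz regressor, sampled with $\delta_k=1$, for which $\zeta_k=0$, $r_n\le r$, and every $x_k$ is $1$-sparse with $\|x_k\|\le1$. It has the following properties.*

(a) *The horizon splits into two intervals, on each of which $\sum x_kx_k^\top$ is diagonal and its first $m_0=\min\{m,\lfloor\sqrt{rb}\rfloor\}$ diagonal entries are at least $\rho/1800$.*

(b) *Every $b$-bit algorithm has $\mathbb ER_n\ge\rho/6000$ for some $\theta\in\{0,e_1,\dots,e_{m_0}\}$.*

(c) *Every estimate $\widehat\theta$ computed from the final state of a $b$-bit algorithm has $\mathbb P(\|\widehat\theta-\theta\|\ge1/2)\ge0.9$ for some $\theta\in\{e_1,\dots,e_{m_0}\}$.*

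*Proof* Put
$$a=\sqrt{b/m_0}\le0.1,\qquad N=\lfloor m_0^2/(500b^2)\rfloor\ge20.$$
Let $x_k$ run through $ae_1,\dots,ae_{m_0}$ for $N$ cycles, and let it be zero afterwards. Then $m_0N\le r^{3/2}\le n$, the total energy is $m_0Na^2\le r$, and $Na^2\ge\rho/600$. Splitting the horizon after $\lfloor N/2\rfloor$ cycles proves (a). The interpolation
$$\varphi_{t_k+u}=x_k+(3u^2-2u)(x_{k+1}-x_k),\qquad0\le u\le1,$$
is Lipschitz and gives $\zeta_k=0$.

Let $\mathbb P_0$ and $\mathbb P_j$ be the laws under $\theta=0$ and $\theta=e_j$. The vector $Y$ of outputs in one cycle has law $\mathcal N(0,I)$ or $\mathcal N(ae_j,I)$, respectively. Fix the random bits of the algorithm and its state before the cycle. The state $X$ after the cycle is then a function of $Y$ with at most $2^b$ values.

Let $\mu=\mathbb E_0[Y\mid X]$. On a value of $X$ that has probability $\pi$, Jensen's inequality gives
$$e^{\|\mu\|^2}\le\mathbb E_0[e^{\mu^\top Y}\mid X]\le e^{\|\mu\|^2/2}/\pi.$$
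Taking logarithms and averaging, we get $\mathbb E_0\|\mu\|^2\le2b\log2$.

The likelihood ratio of $X$ is $L_j=\mathbb E_0[e^{aY_j-a^2/2}\mid X]$. Write $L_j=1+a\mu_j+\eta_j$. Then
$$\mathbb E_0\eta_j^2\le e^{a^2}-1-a^2\le a^4.$$
We claim that
$$L_j-1-\log L_j\le2a^2\mu_j^2+2\eta_j^2.\tag{17}$$
If $L_j\ge1/2$, the left side is at most $(L_j-1)^2$, and (17) follows. If $L_j<1/2$, Jensen's inequality gives $\log2<-\log L_j\le a|\mu_j|+a^2/2$. Hence $a|\mu_j|>1/2$, and the left side is at most $a|\mu_j|\le2a^2\mu_j^2$.

The expectation of the left side of (17) is the Kullback–Leibler divergence of the law of $X$ under $\mathbb P_0$ from its law under $\mathbb P_j$. These divergences sum over $j$ to at most
$$4a^2b\log2+2m_0a^4\le5a^2b.$$
Let $\mathrm{KL}_j$ be the corresponding divergence for the random bits together with the states at the ends of all cycles. By the chain rule,
$$\frac1{m_0}\sum_{j\le m_0}\mathrm{KL}_j\le\frac{5Na^2b}{m_0}\le0.01.\tag{18}$$

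For (b), choose $j$ with $\mathrm{KL}_j\le0.01$. The vector $\widehat Y$ of predictions in a cycle depends only on the random bits, the preceding state and $Y$. Its two laws have divergence at most $0.01+a^2/2$. By Pinsker's inequality, their total variation distance is below $0.1$.

If $\|\widehat Y\|\ge a/2$, the cycle contributes at least $a^2/4$ to the regret under $\mathbb P_0$. Otherwise it contributes at least $a^2/4$ under $\mathbb P_j$. Therefore
$$\mathbb E_0R_n+\mathbb E_jR_n\ge0.9Na^2/4\ge\rho/3000,$$
which proves (b).

For (c), the events $\{\|\widehat\theta-e_j\|<1/2\}$ are disjoint, and the steps with zero regressor carry no information about $\theta$. By (18) and Pinsker's inequality, the average over $j$ of the probability of the $j$-th event under $\mathbb P_j$ is at most $1/m_0+\sqrt{0.005}<0.1$. ∎

Parts (a) and (c) show that the excitation level in Assumption 3.4 is necessary up to logarithmic factors, already for $s=p=1$. For the regret we obtain the following characterization.

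**Corollary 5.2** *Fix $s$ and $p$. Let $\mathcal R$ be the infimum, over $b$-bit algorithms, of the supremum of $\mathbb ER_n$ over the systems that satisfy Assumptions* 3.1–3.3 *and $r_n\le r$. There is a constant $C=C(s,p)$ such that, for $1\le r\le n^{2/3}$ and $b\ge C\log^C(mn)$,*
$$\frac1C\le\frac{\mathcal R}{1+\min\{m/b,\sqrt{r/b}\}}\le C\log^C(mn).$$

*Proof* For the upper bound, apply Theorem 4.4 and Remark 3.6 with $\varepsilon=1/n$ and $d=\min\{n,\lfloor b/(\Gamma\log_2m)\rfloor\}$. Since $R_n\le4n$, the exceptional event contributes at most $4$ to the expectation.

For the lower bound, use Theorem 5.1 when $\rho\ge100$. When $\rho<100$, a single nonzero regressor $x_1=e_1$ with $\theta=\pm e_1$ already gives $\mathcal R\ge1$. ∎

**Remark 5.3** Sparsity of the regressors cannot simply be dropped from Theorem 4.6. Suppose that two parties hold sets $A,B\subseteq\{1,\dots,m\}$ with at most one index outside $A\cup B$. Deciding with probability $2/3$ whether such an index exists requires $\Omega(m)$ bits of communication [19].

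If $j^*$ is such an index, take $p=1$, $\theta=e_{j^*}$ and $n_1=m^3$. Present $2m^3$ copies of $m^{-1/2}(1,\dots,1)^\top$. Then present $m^3$ copies of $e_j$ for each $j\in A$, and likewise for each $j\in B$, with zero regressors in place of absent indices. The excitation in Assumption 3.4 equals $m^2$, and (16) holds with $\lambda=m^3/(m+1)$. For large $m$, both exceed the levels that suffice for sparse regressors with $d=1$.

The parties can simulate the outputs without knowing $j^*$, pass the state of the estimator once, and check the index it proposes. Identification with probability $2/3$ therefore needs $\Omega(m)$ bits in this dense example.

## 6 Concluding Remarks

For fixed parameter and regressor sparsity, and in the range of Corollary 5.2, the worst-case regret of the best $b$-bit recursion is $1+\min\{m/b,\sqrt{r/b}\}$ up to polylogarithmic factors. An LS algorithm with a learned sensing matrix attains this order from sampling data, under arbitrary collinearity and under feedback from its own outputs. The same quantity determines the excitation needed to capture the support.

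These are finite-horizon results. They save memory only when $m$ is large compared with $\Gamma$, and $\Gamma$ is too large for the algorithm to be practical as stated. The main remaining question is whether $\Gamma$ can be made polynomial in $s$, $p$ and $\log n$. It would also be useful to treat approximately sparse regressors, and networks in which the memory is divided among the sensors.

## References

[1] Lai T L and Wei C Z, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Annals of Statistics*, 1982, **10**(1): 154–166.

[2] Guo L, Convergence and logarithm laws of self-tuning regulators, *Automatica*, 1995, **31**(3): 435–450.

[3] Zhu X, Gan D, and Liu Z, Performance analysis of least squares of continuous-time model based on sampling data, *IEEE Control Systems Letters*, 2022, **6**: 3086–3091.

[4] Zhao W, Yin G, and Bai E W, Sparse system identification for stochastic systems with general observation sequences, *Automatica*, 2020, **121**: 109162.

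[5] Gerchinovitz S, Sparsity regret bounds for individual sequences in online linear regression, *Journal of Machine Learning Research*, 2013, **14**: 729–769.

[6] Xie S and Guo L, Analysis of compressed distributed adaptive filters, *Automatica*, 2020, **112**: 108707.

[7] Gan D and Liu Z, Performance analysis of the compressed distributed least squares algorithm, *Systems & Control Letters*, 2022, **164**: 105228.

[8] Xie S, Zhang S, Wang Z, and Gan D, Compressed least squares algorithm of continuous-time linear stochastic regression model using sampling data, *Journal of Systems Science & Complexity*, 2024, **37**(4): 1488–1506.

[9] Steinhardt J and Duchi J, Minimax rates for memory-bounded sparse linear regression, *Conference on Learning Theory*, 2015, 1564–1587.

[10] Tai K S, Sharan V, Bailis P, and Valiant G, Sketching linear classifiers over data streams, *ACM SIGMOD Conference*, 2018, arXiv:1711.02305.

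[11] Peng B and Rubinstein A, Near optimal memory-regret tradeoff for online learning, *IEEE Symposium on Foundations of Computer Science*, 2023, arXiv:2303.01673.

[12] Shamir O, Fundamental limits of online and distributed algorithms for statistical learning and estimation, *Advances in Neural Information Processing Systems*, 2014, arXiv:1311.3494.

[13] Cai L, Chan S M, and Chan S O, Random separation: A new method for solving fixed-cardinality optimization problems, *International Workshop on Parameterized and Exact Computation*, 2006, 239–250.

[14] Cohen M B, Musco C, and Pachocki J, Online row sampling, *APPROX/RANDOM*, 2016.

[15] Ben-Eliezer O, Jayaram R, Woodruff D P, and Yogev E, A framework for adversarially robust streaming algorithms, *Journal of the ACM*, 2022, **69**(2): Article 17.

[16] Damaschke P, Sparse solutions of sparse linear systems: Fixed-parameter tractability and an application of complex group testing, *Theoretical Computer Science*, 2013, **511**: 137–146.

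[17] Kelner J, Koehler F, Meka R, and Rohatgi D, Feature adaptation for sparse linear regression, *Advances in Neural Information Processing Systems*, 2023, arXiv:2305.16892.

[18] Abbasi-Yadkori Y, Pál D, and Szepesvári C, Improved algorithms for linear stochastic bandits, *Advances in Neural Information Processing Systems*, 2011, 2312–2320.

[19] Razborov A A, On the distributional complexity of disjointness, *Theoretical Computer Science*, 1992, **106**(2): 385–390.
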